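# Overrelaxation for Free Field Theory: Single-Site Updates with $z=0$ for All Observables in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-site overrelaxation (Local Hybrid Monte Carlo) for a free field with correlation length $\xi$ on a periodic lattice of side $L\ge\xi$. Horváth and Kennedy showed that lexicographic sweeps remove critical slowing down at infinite volume for a class of observables, while others retain $z=2$. We prove that in dimension $d\ge2$ there is a fixed sequence of single-site heatbath and microcanonical updates which decorrelates *all* square-integrable observables. Its cost is that of $O(\log^5\xi)$ sweeps for $d\ge3$ and $O(\log^7\xi)$ sweeps for $d=2$, uniformly in $L$. Thus $z_{\rm int}=z_{\rm exp}=0$, with logarithmic corrections. Conversely, whatever fixed order is used, decorrelating all observables takes at least of order $\xi$ sweeps if the overrelaxation parameter is constant or if $d=1$, and at least of order $\sqrt{\log\xi}$ sweeps if $d=2$. Our sequence depends on $\xi$ and $L$ and is not made up of ordinary sweeps.

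## 1 Introduction

Stochastic overrelaxation was introduced by Adler [1]. Its hybrid form alternates heatbath updates with the microcanonical reflections of [2, 3]. For a free field either form can be tuned to lower the dynamical critical exponent from $z_{\rm exp}=2$ to $z_{\rm exp}=1$ [4, 5]. Several results suggest that one can go no further. Varga [6] showed, for the corresponding linear solver, that reordering a sweep does not improve on Young's optimal rate [7]. Bathas and Neuberger [8] found a barrier at $z\approx1$ for a class of generalizations of the algorithm.

Horváth and Kennedy [9] showed that particular observables can do better. With lexicographic sweeps and a special value of the overrelaxation parameter, the integrated autocorrelation of the magnetic susceptibility vanishes as $L\to\infty$ at fixed $\xi$. That tuning has $z_{\rm exp}=2$, and for general observables they proposed an interleaving aimed at $z_{\rm int}\le1$. They left open whether local algorithms must have $z_{\rm exp}\ge1$, even for a free field.

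The faster methods known to us use other moves. Multigrid Monte Carlo [10] converges at a rate independent of the lattice spacing [11], but it shifts whole blocks of the field at once. Polynomial acceleration [12] combines successive configurations. Event-chain Monte Carlo enlarges the state space by a moving active site, and Lei and Krauth [13] gave heuristic and numerical evidence that it has $z=0$ for the harmonic model in $d\ge2$.

Our purpose is to show that the original single-site updates already suffice. The main result, Theorem 3, is that for $d\ge2$ and $L\ge\xi\ge3$ there is a deterministic list of at most $CL^d\log^7\xi$ heatbath updates and reflections with the following property: in equilibrium, any function of the field before the list is applied has correlation at most $\frac12$ with any function of the field afterwards. For $d\ge3$ the power $7$ can be replaced by $5$. This extends the vanishing exponent of [9] to every observable, to the exponential autocorrelation time, and to every volume $L\ge\xi$. In particular there is no barrier at $z_{\rm exp}=1$ for single-site updates of the free field.

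The mechanism is as follows. For $d\ge2$ and small mass, reflections at three adjacent sites can approximate any rotation of the corresponding three degrees of freedom. With such rotations we move a localized excitation around the lattice and let it deposit its energy in a smooth field of our choice. A heatbath update at one site, conjugated by this process, is a heatbath update of the smooth mode. We can therefore imitate a multigrid cycle.

Our second point is that the main restrictions are necessary. With a constant overrelaxation parameter, or in one dimension, no order of updates decorrelates all observables in fewer than $c\xi$ sweeps. In two dimensions some power of $\log\xi$ is unavoidable. We also give a short finite volume proof of the lexicographic result of [9]. The proofs given there for the susceptibility need either a randomized starting site or an unproved assumption about a determinant.

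Section 2 defines the updates and their cost. Section 3 treats constant-parameter, lexicographic and hybrid schedules, and contains the main theorem. Section 4 gives the lower bounds for $d=1,2$. Two standard tools are proved in the uniform versions that we need: the Solovay–Kitaev theorem in Appendix A, and a multigrid estimate in Appendix B.

## 2 Local Updates of a Free Field

### 2.1 The Energy Norm

The field $\phi$ lives on $\mathbb Z_L^d$ and has action $\frac12(\phi,Q\phi)$, where $Q=-\Delta+m^2$. We put $\xi=1/m$ and $\omega^2=2d+m^2$. **Throughout we assume $L\ge\xi\ge3$.** The letters $C$ and $c$ denote positive constants depending only on $d$.

The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|_2$. The energy inner product and norm are
$$\langle u,v\rangle=(u,Qv),\qquad \|v\|^2=\sum_{\mu=1}^d\|\nabla_\mu v\|_2^2+m^2\|v\|_2^2 .$$
Orthogonality and operator norms refer to the energy inner product unless we say otherwise. Two fields are orthogonal if their supports are at distance at least $2$.

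We write $e_x$ for the indicator of the site $x$, and $f_x=e_x/\omega$ for the corresponding unit vector. The orthogonal projection on a vector $\psi$ is $P_\psi$, and $P_x=P_{e_x}$.

### 2.2 Updates and Schedules

The update at the site $x$ with parameter $\zeta\in[0,2]$ is
$$\phi_x'=(1-\zeta)\phi_x+\frac{\zeta}{\omega^2}\sum_{y\sim x}\phi_y+\frac{\sqrt{\zeta(2-\zeta)}}{\omega}\,\pi_x ,$$
where $\pi_x$ is a fresh standard normal variable. It preserves the free field measure, and its linear part is $I-\zeta P_x$. The value $\zeta=1$ gives the heatbath. The value $\zeta=2$ gives the noiseless reflection $R_x=I-2P_x$.

If $\zeta>0$ and $v'=(I-\zeta P_x)v=v+\delta e_x$, then
$$\|v\|^2-\|v'\|^2=\zeta(2-\zeta)\|P_xv\|^2=\frac{2-\zeta}{\zeta}\,\omega^2\delta^2. \tag{1}$$

A *schedule* is a deterministic list $(x_1,\zeta_1),\dots,(x_n,\zeta_n)$, in which sites may be repeated. Its update matrix is
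$$M=(I-\zeta_nP_{x_n})\cdots(I-\zeta_1P_{x_1}).$$
Its *length* is $K=n/L^d$ sweeps, which is the convention used for random updates in [9]. We call it *hybrid* if every $\zeta_i$ is $1$ or $2$.

### 2.3 Autocorrelations and Cost

Let $\phi$ be in equilibrium, and let $\phi'$ be the result of applying a schedule. The following is Gebelein's inequality [14].

**Lemma 1.** *The largest absolute correlation between a square-integrable function of $\phi$ and one of $\phi'$ is $\|M\|$.*

*Proof.* The fields are jointly Gaussian, and
$$\mathbb E\,\langle u,\phi\rangle\langle v,\phi\rangle=\langle u,v\rangle,\qquad \mathbb E\,\langle u,\phi'\rangle\langle v,\phi\rangle=\langle u,Mv\rangle .$$
In the singular bases of $M$ their coordinates form independent pairs of standard normal variables, whose correlations are the singular values $s_i$. In the associated orthonormal bases of Hermite polynomials the covariance is diagonal, with entries $\prod_is_i^{k_i}$ for $(k_i)\neq0$. The largest entry is $\max_is_i$. ∎

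We call a schedule *decorrelating* if $\|M\|\le\frac12$. It must then update every site, since otherwise $I-M$ is singular. Hence $K\ge1$.

Suppose that a schedule is repeated and $\Omega$ is measured after each repetition. Let $\mathcal C_\Omega(t)$ be the normalized connected autocorrelation function and $\mathcal A_\Omega=\sum_{t\ge1}\mathcal C_\Omega(t)$. For a decorrelating schedule, Lemma 1 gives
$$|\mathcal C_\Omega(t)|\le2^{-t},\qquad|\mathcal A_\Omega|\le1. \tag{2}$$
The cost $K(1+2\mathcal A_\Omega)$ of an independent measurement is then at most $3K$ sweeps. The exponential autocorrelation time is at most $K/\log2$ sweeps.

The exponents $z_{\rm int}$ and $z_{\rm exp}$ are the powers of $\xi$ with which these two quantities grow. Both vanish if $K$ is bounded by a power of $\log\xi$. We count only updates, and not the work of finding the schedule.

## 3 Three Kinds of Schedule

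### 3.1 Constant Overrelaxation Parameter

We first show that the order of the updates is not enough by itself. The determinant estimate in the proof is Kahan's [15].

**Theorem 1.** *In any dimension, a decorrelating schedule in which all $\zeta_i$ equal one value $\zeta$ has $K\ge\xi/4$.*

*Proof.* We have $|1-\zeta|^n=|\det M|\le2^{-L^d}$, so $|1-\zeta|^K\le\frac12$ and $0<\zeta<2$. If $2-\zeta<1/\xi$, then $|1-\zeta|\ge e^{-2/\xi}$, and therefore $K\ge\frac12\xi\log2\ge\xi/4$.

Suppose that $2-\zeta\ge1/\xi$. Apply the linear parts of the updates to the constant field $\mathbf 1$, and let $\delta_i$ be the successive changes. Since $\langle\mathbf 1,v\rangle=m^2\sum_xv_x$, the bound $\|M\|\le\frac12$ forces $|\sum_i\delta_i|\ge L^d/2$. By the Cauchy–Schwarz inequality and (1),
$$\frac{L^{2d}}4\le n\sum_i\delta_i^2\le n\,\frac{\zeta\,m^2L^d}{(2-\zeta)\,\omega^2}\le\frac{nL^d}{\xi}.\qquad ∎$$

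For even $L$ this order is attained by even/odd sweeps. Their update matrix splits into orthogonal $2\times2$ blocks [9]. At Young's optimal parameter all its eigenvalues have modulus $s=\zeta-1\le1-c/\xi$ [7]. Each block is a contraction, so the off-diagonal entry of its triangular form has modulus at most $1-s^2$. Hence $\|M^k\|\le s^k+ks^{k-1}(1-s^2)$, which is below $\frac12$ for some $k\le C\xi$.

### 3.2 Lexicographic Sweeps

Let $\mathcal M=L^{-d/2}\sum_x\phi_x$ be the magnetization, and let $\zeta_c=\omega^2/(m^2+d)$ be the tuning found in [9].

**Theorem 2.** *For lexicographic sweeps with a fixed starting site and $\zeta=\zeta_c$, every nonconstant square-integrable function $\Omega$ of $\mathcal M$ satisfies $|\mathcal A_\Omega|\le2d\,\xi^4/L$.*

*Proof.* Label the sites by $\{1,\dots,L\}^d$. Let $N_{xy}=1$ if $y$ is a neighbour of $x$ that precedes it, and $N_{xy}=0$ otherwise. Then $Q=\omega^2-N-N^T$.

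If the linear part of a sweep takes $v$ to $v'=v+\delta$, then $(\omega^2/\zeta_c-N)\delta=-Qv$. It follows that $Qv'=(d-N^T)\delta$. By (1) we also have $\|v\|^2-\|v'\|^2=m^2\|\delta\|_2^2$.

The vector $b=(d-N)\mathbf 1$ has entries
$$b_x=\#\{\mu:x_\mu=1\}-\#\{\mu:x_\mu=L\},$$
so $(b,\mathbf 1)=0$ and $\|b\|_2^2=2dL^{d-1}$. The unit vector $u=\xi L^{-d/2}\mathbf 1$ satisfies $\langle u,\phi\rangle=m\mathcal M$, and
$$\langle u,v'\rangle=\xi L^{-d/2}(b,\delta),\qquad\langle u,v'\rangle^2\le\frac{2d\,\xi^4}{L}\bigl(\|v\|^2-\|v'\|^2\bigr). \tag{3}$$

Since $\delta=0$ only when $v=0$, we have $\|M\|<1$. Sum (3) along the orbit $M^tu$. Both sums telescope, and with $\mathcal C_{\mathcal M}(t)=\langle u,M^tu\rangle$ we obtain
$$\sum_{t\ge1}\mathcal C_{\mathcal M}(t)=0,\qquad\sum_{t\ge1}\mathcal C_{\mathcal M}(t)^2\le\frac{2d\,\xi^4}L .$$
Expanding $\Omega$ in Hermite polynomials of $m\mathcal M$ gives
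$$\mathcal C_\Omega(t)=\sum_{k\ge1}w_k\,\mathcal C_{\mathcal M}(t)^k,\qquad w_k\ge0,\quad\sum_kw_k=1. \tag{4}$$
The term $k=1$ sums to zero over $t$. The remaining terms together are bounded in modulus by $\mathcal C_{\mathcal M}(t)^2$. ∎

### 3.3 Hybrid Schedules

In this subsection $d\ge2$. We write $\gamma=\log5/\log\frac32$, so that $\gamma<4$.

#### 3.3.1 Rotations of Three Sites

A *window* is a set of three consecutive sites on a lattice line.

**Lemma 2.** *There is $\xi_0=\xi_0(d)\ge32$ such that the following holds for $\xi\ge\xi_0$ and $0<\epsilon\le\frac12$. If $v$ and $w$ are unit vectors which agree outside a window $W$, then some product $U$ of at most $C\log^\gamma(1/\epsilon)$ reflections at sites of $W$ satisfies $\|Uv-w\|\le\epsilon$.*

*Proof.* Label the sites of $W$ by $1,2,3$, and let $V$ be the span of $f_1,f_2,f_3$. The reflections $R_1,R_2,R_3$ preserve $V$ and fix $V^\perp$. The vectors $v$ and $w$ have the same component in $V^\perp$, so their components in $V$ have the same length. Some rotation of $V$ therefore takes $v$ to $w$, and it suffices to approximate every element of $SO(V)$.

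Put $s=1/\omega^2$. Then
$$\langle f_1,f_2\rangle=\langle f_2,f_3\rangle=-s,\qquad\langle f_1,f_3\rangle=0 .$$
The Gram–Schmidt process identifies $V$ with Euclidean $\mathbb R^3$. The three reflections become matrices that depend only on $s$, and do so continuously for $0<s\le\frac14$.

Consider the limiting value $s=1/(2d)$. The products $R_1R_2$ and $R_2R_3$ are rotations about two different axes, through an angle $\theta$ with
$$2\cos\theta=4s^2-2=d^{-2}-2 .$$
For $d\ge2$ this rational number is not an integer, and hence not an algebraic integer. So $e^{i\theta}$ is not a root of unity. The closure of the group generated by the two rotations thus contains all rotations about two different axes, and is $SO(3)$.

Let $\epsilon_0$ be the constant of Lemma 6 in Appendix A. By compactness some finite set of words in the two rotations and their inverses, closed under inversion, is $\epsilon_0/2$-dense in $SO(3)$. By continuity the same words are $\epsilon_0$-dense for all sufficiently large $\xi$. Now apply Lemma 6. ∎

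#### 3.3.2 Assembling a Smooth Field

**Definition.** An *assembly* of a field $\psi$ in $n$ steps consists of a closed walk $x_0,x_1,\dots,x_n=x_0$, whose consecutive sites are equal or adjacent, and real *deposits* $\delta_1,\dots,\delta_n$ with $\psi=\sum_i\delta_ie_{x_i}$. Its *height* is
$$\max_{k\le n}\Bigl\|\sum_{i\le k}\delta_ie_{x_i}\Bigr\| .$$

A smooth bump of amplitude $1$ and width $a\le\xi$ has squared norm of order $a^{d-2}$. Writing it down in lexicographic order creates a sharp front whose squared norm is of order $a^{d-1}$. The next lemma avoids this by smoothing the front at every scale. The overlaps between its pieces are thin enough to cost only a constant factor in the number of steps.

**Lemma 3.** *Let $B$ be a cube with lattice corners and side $a$, where $8\le a\le\xi/4$. Let $\psi:\mathbb R^d\to[0,1]$ vanish outside $B$ and have Lipschitz constant at most $4/a$ in each coordinate. Then the restriction of $\psi$ to the lattice has an assembly inside $B$ with at most $Ca^d$ steps and height at most $C\Lambda(a)\,a^{d/2-1}$, where*
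$$\Lambda(a)=1\quad(d\ge3),\qquad\Lambda(a)=\log^2a\quad(d=2).$$

*Proof.* Put $\eta_k=(k+2)^{-2}$ if $d\ge3$, and $\eta_k=1/(4\log a)$ if $d=2$. In both cases $\eta_k$ is nonincreasing and at most $\frac14$. Define
$$a_0=a,\qquad a_{k+1}=\tfrac12(1+\eta_k)a_k ,$$
so that $\frac12a_k\le a_{k+1}\le\frac58a_k$. Let $h$ be the first index with $a_h<1$. Then $a_h\ge\frac12$, $h\le C\log a$ and $\sum_{k<h}\eta_k\le C$. Consequently
$$2^ka_k\le Ca\quad(k\le h),\qquad2^h\le Ca. \tag{5}$$

We build a tree of functions, called pieces, with root $\psi$. A piece $g$ of generation $k$ vanishes outside a cube $\prod_\mu[t_\mu,t_\mu+a_k]$. If $k<h$, let $\chi_\mu(x_\mu)$ equal $1$ up to $t_\mu+a_k-a_{k+1}$, equal $0$ from $t_\mu+a_{k+1}$ onwards, and be linear between these points. The linear part has width $\eta_ka_k$. The children of $g$ are the $2^d$ terms in the expansion of
$$g=g\prod_{\mu=1}^d\bigl[\chi_\mu+(1-\chi_\mu)\bigr].$$
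Each child vanishes outside a subcube of side $a_{k+1}$.

A piece $g$ of generation $k$ takes values in $[0,1]$. Its Lipschitz constant in each coordinate is at most
$$\frac4a+\sum_{i<k}\frac1{\eta_ia_i}\le\frac C{\eta_ka_k}.$$
At most $Ca_k^d$ sites and links contribute to its norm, and $ma_k\le1$. Hence
$$\|g\|\le C\,a_k^{d/2-1}/\eta_k. \tag{6}$$

For each piece, mark a lattice point nearest to the centre of its cube. This point lies in $B$. The cube of a leaf has side less than $1$, so it contains no lattice point other than possibly the marked point $x$. On the lattice the leaf is therefore a multiple of $e_x$.

Traverse the tree depth first, moving between marked points along shortest lattice paths. Deposit each leaf when it is reached, and make zero deposits at all other steps. By (5), and because $d\ge2$, the number of steps is at most
$$C\sum_{k\le h}2^{kd}a_k\le Ca\sum_{k\le h}2^{k(d-1)}\le Ca^d .$$

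At any moment the leaves already deposited form a union of complete subtrees, with at most $2^d$ of them rooted in each generation. By (6) the height is at most $C\sum_{k\le h}a_k^{d/2-1}/\eta_k$. For $d\ge3$ this is at most
$$Ca^{d/2-1}\sum_k(k+2)^2(5/8)^{k/2}\le Ca^{d/2-1}.$$
For $d=2$ it is at most $C\log^2a$. ∎

#### 3.3.3 Collective Heatbath Updates

Reflections conserve the norm, whereas the partial sums of an assembly do not. We make up the difference with an excitation at the current position of the walk.

**Lemma 4.** *Let $\xi\ge\xi_0$, $\kappa\ge2$ and $0<\epsilon\le\frac12$. Suppose that a unit vector $\psi$ has an assembly starting at $x_0$, with $n$ steps and height at most $\kappa$. Put*
$$r=\lceil2\kappa\log(6/\epsilon)\rceil,\qquad T=nr .$$
*Then there is a product $U$ of at most $CT\log^\gamma(2T/\epsilon)$ reflections, all at sites within distance $1$ of the walk, such that $\|Uf_{x_0}-\psi\|\le\epsilon$.*

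*Proof.* Put $q=1-1/\kappa$. Go round the walk $r$ times, and on lap $l=0,\dots,r-1$ multiply the deposits by $q^l/\kappa$. Let $x_k$ be the position and $u_k$ the total deposited field after $k$ steps, for $0\le k\le T$.

At the start of lap $l$ the deposited field is $(1-q^l)\psi$. During that lap its norm is at most $(1-q^l)+q^l=1$. Thus
$$u_0=0,\qquad\|u_k\|\le1,\qquad u_T=(1-q^r)\psi .$$

The equation $\|u_k+\beta f_{x_k}\|^2=1$ is a monic quadratic in $\beta$ with constant term $\|u_k\|^2-1\le0$. It therefore has a real root $\beta_k$ with $\beta_k^2\le1-\|u_k\|^2$. We take $\beta_0=1$, and put
$$w_k=u_k+\beta_kf_{x_k}.$$
These are unit vectors with $w_0=f_{x_0}$, and
$$\|w_T-\psi\|\le q^r+\sqrt{2q^r}\le3e^{-r/(2\kappa)}\le\epsilon/2 .$$

The vectors $w_{k-1}$ and $w_k$ differ only at $x_{k-1}$ and $x_k$. Both sites lie in a window centred at $x_k$. Lemma 2 supplies a product $U_k$ of reflections in that window with $\|U_kw_{k-1}-w_k\|\le\epsilon/(2T)$. Each $U_k$ is an isometry, so $U=U_T\cdots U_1$ satisfies $\|Uw_0-w_T\|\le\epsilon/2$. ∎

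The inverse $U^{-1}$ consists of the same reflections in reverse order. Perform $U^{-1}$, then one heatbath update at $x_0$, and then $U$. This is a hybrid schedule with update matrix
$$U(I-P_{x_0})U^{-1}=I-P_{\tilde\psi},\qquad\tilde\psi=Uf_{x_0}. \tag{7}$$
A reflection changes only its own site, so $\tilde\psi$ is supported within distance $1$ of the walk. The error $\epsilon$ affects only which direction is refreshed. The free field measure is preserved exactly.

#### 3.3.4 Autocorrelations for All Observables

It remains to choose the directions. We use the piecewise multilinear functions of the multigrid method, on grids adapted to arbitrary $L$.

Put $J=\lfloor\log_2\xi\rfloor-4$ if $\xi\ge\xi_0$, and $J=0$ otherwise. In either case $c\xi\le2^J\le\xi$. With $\nu=\lfloor\log_2L\rfloor$ define
$$\Gamma_0=\mathbb Z_L,\qquad\Gamma_j=\bigl\{\lfloor i\,2^{j-\nu}L\rfloor:\ 0\le i<2^{\nu-j}\bigr\}\quad(1\le j\le J).$$
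These sets decrease with $j$. The gaps between consecutive nodes of $\Gamma_j$ lie in $[2^j,2^{j+1}]$.

The *tent* $\psi_{j,y}$ at $y\in\Gamma_j^d$ is the piecewise multilinear function equal to $1$ at $y$ and to $0$ at the other points of $\Gamma_j^d$. In particular $\psi_{0,y}=e_y$. Since $m2^j\le1$,
$$c\,2^{j(d-2)}\le\|\psi_{j,y}\|^2\le C\,2^{j(d-2)}. \tag{8}$$

We divide the tents of each level into at most $8^d$ colours. For $j=0$ we take any colouring in which neighbouring sites differ, for which $2d+1$ colours suffice. For $j\ge1$ the number $2^{\nu-j}$ is divisible by $8$, and we colour each node by its $d$ indices $i$ modulo $8$.

For $j\ge1$ the tent $\psi_{j,y}$ vanishes outside the cube $B_{j,y}$ with centre $y$ and side $2^{j+2}\le\xi/4$. Two such cubes of the same level and colour are at distance at least $2^{j+2}\ge8$.

At every level, then, tents of the same colour are orthogonal. Let $P_{j,\alpha}$ be the orthogonal projection on the span of the tents of level $j$ and colour $\alpha$. The following estimate is proved in Appendix B.

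**Lemma 5.** *There is $\rho=\rho(d)\in(0,1)$ such that $\bigl\|\prod_{j,\alpha}(I-P_{j,\alpha})\bigr\|\le\rho$, for any order of the factors.*

We can now prove the main result.

**Theorem 3.** *Let $d\ge2$ and $L\ge\xi\ge3$. There is a decorrelating hybrid schedule of length*
$$K\le C\log^5\xi\quad(d\ge3),\qquad K\le C\log^7\xi\quad(d=2),$$
*where $C$ depends only on $d$. When it is repeated, every nonconstant square-integrable observable satisfies (2). In particular $z_{\rm exp}=0$, and $z_{\rm int}=0$ for all such observables, uniformly in $L\ge\xi$.*

*Proof.* Each factor $I-P_{0,\alpha}$ is already a product of single-site heatbath updates. If $J=0$, Lemma 5 shows that a bounded number of heatbath sweeps suffices. Assume therefore that $J\ge1$, and put
$$\epsilon=\frac{1-\rho}{4\cdot8^d\,J}.$$

Consider a tent of level $j\ge1$. Apply Lemma 3 with $a=2^{j+2}$ and divide the deposits by the norm of the tent. By (8), the normalized tent has an assembly inside $B_{j,y}$ with at most $C2^{jd}$ steps and height at most $\kappa=C\Lambda(\xi)$. Lemma 4 and (7) give a hybrid schedule with matrix $I-P_{\tilde\psi_{j,y}}$, where
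$$\|P_{\tilde\psi_{j,y}}-P_{\psi_{j,y}}\|\le2\epsilon$$
and $\tilde\psi_{j,y}$ is supported within distance $1$ of $B_{j,y}$.

As $y$ runs through one colour, the spaces $\operatorname{span}(\psi_{j,y},\tilde\psi_{j,y})$ are mutually orthogonal. Concatenating the schedules of that colour therefore gives the matrix $I-\tilde P_{j,\alpha}$, where $\tilde P_{j,\alpha}=\sum_yP_{\tilde\psi_{j,y}}$ is an orthogonal projection. The same orthogonality gives
$$\|\tilde P_{j,\alpha}-P_{j,\alpha}\|=\max_y\|P_{\tilde\psi_{j,y}}-P_{\psi_{j,y}}\|\le2\epsilon ,$$
independently of the volume.

Now concatenate all colours and levels, including level $0$. Every factor is a contraction, so by Lemma 5 the resulting matrix satisfies
$$\|M\|\le\rho+2\epsilon\cdot8^dJ=\frac{1+\rho}2 .$$
A bounded number of repetitions brings the norm below $\frac12$.

Finally we count the updates. For a tent of level $j$, the quantities in Lemma 4 satisfy
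$$T\le C\,2^{jd}\Lambda(\xi)\log\log\xi,\qquad\log(2T/\epsilon)\le C\log\xi .$$
Level $j$ has at most $2^{-jd}L^d$ tents, and there are at most $C\log\xi$ levels. Hence
$$K\le C\,\Lambda(\xi)\,(\log\xi)^{1+\gamma}\log\log\xi\le C\,\Lambda(\xi)\log^5\xi .\qquad ∎$$

For the susceptibility, [9] obtains an independent measurement after each sweep at infinite volume, with no logarithm. This can be retained at the price of a factor of two.

**Corollary 1.** *Let $d\ge2$. Follow the schedule of Theorem 3 by $\lceil K\rceil$ lexicographic sweeps with $\zeta=\zeta_c$. The combined schedule is decorrelating and has length at most $3K$.*

*Repeat it, and after each lexicographic sweep measure a nonconstant even square-integrable function of $\mathcal M$, such as $\mathcal M^2$. Then the correlations of any one measurement with all later ones are nonnegative and sum to at most $2d\,\xi^4/L$.*

*Proof.* No update increases the norm, which proves the first assertion. For the second, start the vector $u$ of Theorem 2 at the chosen measurement and evolve it by the linear parts of the updates. Inequality (3) holds at every later measurement. The losses of squared norm on its right side add up to at most $1$. The claim follows from (4), in which only even $k$ now occur. ∎

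## 4 Lower Bounds in One and Two Dimensions

In this section the parameters $\zeta_i\in[0,2]$ are arbitrary.

### 4.1 One Dimension

For $d=1$ the limiting angle in Lemma 2 is $2\pi/3$, and the massless reflections merely permute the differences of the field. We show that a small mass does not remove this obstruction.

**Theorem 4.** *For $d=1$, every decorrelating schedule has $K\ge c\xi$.*

*Proof.* Since $K\ge1$, we may assume that $\xi\ge10^4$. Put $\theta=1/100$ and $\ell=\lfloor\theta\xi\rfloor$, so that $\theta\ell\ge1$. We show that $K\le\theta^2\ell$ implies $\|M\|>\frac12$.

By averaging, some interval $S=\{x:|x-x_0|\le\ell\}$ receives at most $3\ell K$ updates. Let $\psi_x=\max(0,\ell-|x-x_0|)$. Then $\|\nabla\psi\|_2^2=2\ell$ and $m^2\|\psi\|_2^2\le2\ell\theta^2$.

We have $I-\zeta P_x=(1-\frac\zeta2)I+\frac\zeta2R_x$. So $M$ is a convex combination of products $U$ of reflections along sublists of the schedule. It suffices to show that $\langle\psi,U\psi\rangle>\frac12\|\psi\|^2$ for each such product.

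Every field $v$ with $\|v\|=\|\psi\|$ satisfies
$$\max_xv_x^2\le L^{-1}\|v\|_2^2+2\|v\|_2\|\nabla v\|_2\le2\xi\|v\|^2\le\xi^2 .$$
Moreover
$$(R_xv)_x=v_{x-1}+v_{x+1}-v_x-\frac{m^2}{\omega^2}(v_{x-1}+v_{x+1}).$$
Thus $R_x$ exchanges the values of $\nabla v$ on the two links at $x$, with an error of at most $1/\xi$ in each.

Place a token on each of the $2\ell$ links of $S$, and let each reflection exchange the contents of its two links. Call a token *good* if both of the following hold:

- its initial midpoint is farther than $\theta\ell$ from $x_0$ and from $x_0\pm\ell$;
- reflections at sites of $S$ move it at most $\theta\ell$ times.

The first condition excludes at most $4(\theta\ell+1)\le8\theta\ell$ tokens. The second excludes at most $6\ell K/(\theta\ell)\le6\theta\ell$.

A good token never leaves its own half of $S$, on which $\nabla\psi$ is constant and equal to $\pm1$. On its final link, $\nabla(U\psi)$ therefore differs from $\nabla\psi$ by at most $\theta\ell/\xi\le\theta^2$. These links contribute at least $2\ell(1-7\theta)(1-\theta^2)$ to $\langle\psi,U\psi\rangle$.

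The other links and the mass term contribute at most $14\theta\ell+2\theta^2\ell\le8\theta\|\psi\|^2$ to $\|\psi\|^2$. Applying the Cauchy–Schwarz inequality to them, we find
$$\frac{\langle\psi,U\psi\rangle}{\|\psi\|^2}\ge\frac{(1-7\theta)(1-\theta^2)}{1+\theta^2}-\sqrt{8\theta}>0.6 .\qquad ∎$$

### 4.2 Two Dimensions

Here the field fluctuates by an amount of order $\sqrt{\log\xi}$, while one update changes it by an amount of order $1$. Lei and Krauth [13] used this comparison heuristically for event chains. For schedules it gives a proof.

**Theorem 5.** *For $d=2$, every decorrelating schedule has $K\ge c\sqrt{\log\xi}$.*

*Proof.* Some site $x$ is updated at most $K$ times. Put $v=Q^{-1}e_x$, so that $\langle v,w\rangle=w_x$ for all $w$, and let $G=v_x=\|v\|^2$. Then $(Mv)_x=\langle v,Mv\rangle\le G/2$.

Along the evolution of $v$ the norm stays at most $\sqrt G$. Each update at $x$ therefore changes the value there by at most $2\sqrt G/\omega$. Hence $K\ge\omega\sqrt G/4$.

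In terms of the eigenvalues $\lambda_p\le(2\pi|p|/L)^2$ of $-\Delta$, we have for large $\xi$
$$G=\frac1{L^2}\sum_p\frac1{m^2+\lambda_p}\ge c\sum_{L/\xi\le|p|<L/2}|p|^{-2}\ge c\log\xi .$$
For bounded $\xi$ the theorem follows from $K\ge1$. ∎

## 5 Conclusions

For the free field with $L\ge\xi$, the least number of sweeps in which a fixed sequence of overrelaxation updates can decorrelate all observables has exponent $0$ in every dimension $d\ge2$. In one dimension it is at least of order $\xi$, and this is attained for even $L$. Two values of the overrelaxation parameter are enough to reach exponent $0$, and one value is not.

Theorem 3 is a statement about what single-site updates can achieve, and we do not propose its schedule as a competitor to multigrid Monte Carlo. The schedule is tuned to the mass, contains long chains of updates that must be performed one after another, and has constants which we have not estimated. The proof uses linearity throughout and gives no result for interacting theories.

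The powers of the logarithm have not been optimized. We do not know the correct power for $d=2$, or whether a bounded number of sweeps suffices for $d\ge3$.

## Appendix A. A Uniform Solovay–Kitaev Bound

Lemma 2 needs constants that do not depend on the generators. We recall the standard argument, following Dawson and Nielsen [16], to make this explicit. Distances are measured in the operator norm.

**Lemma 6 (Solovay–Kitaev).** *There are absolute constants $\epsilon_0$ and $C_1$ with the following property. If $\mathcal G\subset SO(3)$ is closed under inversion and $\epsilon_0$-dense, then for $0<\epsilon\le\frac12$ every rotation is within $\epsilon$ of a product of at most $C_1\log^\gamma(1/\epsilon)$ elements of $\mathcal G$.*

*Proof.* Suppose that $\mathcal H$ is closed under inversion and $\delta$-dense, with $\delta$ below a small absolute constant. Given a rotation $U$, choose $g\in\mathcal H$ within $\delta$ of it, and write $Ug^{-1}=e^Z$ with $\|Z\|\le2\delta$.

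The bracket of $\mathfrak{so}(3)$ is the vector product, so $Z=[X,Y]$ with $\|X\|=\|Y\|=\|Z\|^{1/2}$. Choose $a,b\in\mathcal H$ within $\delta$ of $e^X$ and $e^Y$. Then $a=e^{X'}$ and $b=e^{Y'}$, where $X'-X$ and $Y'-Y$ are $O(\delta)$. Taylor expansion gives, with absolute constants,
$$aba^{-1}b^{-1}=I+[X',Y']+O(\delta^{3/2})=e^Z+O(\delta^{3/2}).$$

Thus $aba^{-1}b^{-1}g$ is within $C_0\delta^{3/2}$ of $U$, for an absolute constant $C_0\ge1$. The fivefold products of elements of $\mathcal H$ are therefore $C_0\delta^{3/2}$-dense, and they are again closed under inversion.

Take $\epsilon_0$ small, with $C_0^2\epsilon_0\le\frac12$, and iterate. Products of $5^k$ elements of $\mathcal G$ are then $2^{-(3/2)^k}$-dense, which proves the lemma. ∎

## Appendix B. The Multigrid Estimate

We prove Lemma 5 by the usual method of subspace corrections [17]. It combines a stable decomposition with a strengthened Cauchy–Schwarz inequality.

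Let $V_j$ be the span of the tents of level $j$, and let $V_{j,\alpha}$ be the range of $P_{j,\alpha}$. The spaces $V_j$ decrease with $j$, and $V_0$ contains every field. We write $\Delta_\mu$ for the second difference in direction $\mu$.

If a function $g$ on $\mathbb Z_L$ is linear between the nodes of $\Gamma_j$, then
$$\tfrac13\,2^j\sum_{y\in\Gamma_j}g_y^2\le\sum_{x\in\mathbb Z_L}g_x^2\le2^{j+1}\sum_{y\in\Gamma_j}g_y^2. \tag{9}$$
Indeed, on a gap of length $n$ with end values $s$ and $t$, convexity places the trapezoidal sum of $g^2$ between $n(s^2+st+t^2)/3\ge n(s^2+t^2)/6$ and $n(s^2+t^2)/2$.

Taking tensor products, we see that for $w\in V_j$ the quantity $\|w\|_2^2$ is comparable with $2^{jd}\sum_{y\in\Gamma_j^d}w_y^2$. Let $w=\sum_\alpha w_\alpha$ be the decomposition by colours. By (8) and the orthogonality within each colour,
$$c\,4^{-j}\|w\|_2^2\le\sum_\alpha\|w_\alpha\|^2\le C\,4^{-j}\|w\|_2^2. \tag{10}$$

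**Lemma 7.** *Every field $v$ satisfies $\|v\|^2\le C\sum_{j,\alpha}\|P_{j,\alpha}v\|^2$.*

*Proof.* Let $\Pi_j$ be the *Euclidean* orthogonal projection on $V_j$.

In one dimension, the error of linear interpolation of $v$ vanishes at the nodes and has the same second differences as $v$ between them. The lowest Dirichlet eigenvalue on a gap of length $n\le2^{j+1}$ is $4\sin^2(\pi/2n)\ge4^{-j}$. The error therefore has Euclidean norm at most $4^j\|\Delta v\|_2$.

In $d$ dimensions $\Pi_j$ is the product of $d$ one-dimensional projections, so
$$\|(I-\Pi_j)v\|_2\le4^j\sum_\mu\|\Delta_\mu v\|_2\le d\,4^j\|\Delta v\|_2 .$$
Let $\lambda_p$ be the eigenvalues of $-\Delta$ and $\hat v_p$ the Fourier coefficients of $v$. Apply the last bound to the part of $v$ with $\lambda_p\le4^{-j}$, and the trivial bound to the rest. This gives
$$\|(I-\Pi_j)v\|_2^2\le C\sum_p\min(1,16^j\lambda_p^2)\,|\hat v_p|^2 .$$

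Write $v=\sum_{j\le J}v_j$, with $v_j=\Pi_j(I-\Pi_{j+1})v$ for $j<J$ and $v_J=\Pi_Jv$. Since $\sum_j\min(4^{-j},4^j\lambda^2)\le C\lambda$ and $4^{-J}\le Cm^2$, we obtain
$$\sum_j4^{-j}\|v_j\|_2^2\le C\sum_p(\lambda_p+m^2)|\hat v_p|^2=C\|v\|^2 .$$
By (10), splitting each $v_j$ into colours gives $\sum_{j,\alpha}\|v_{j,\alpha}\|^2\le C\|v\|^2$. Therefore
$$\|v\|^2=\sum_{j,\alpha}\langle P_{j,\alpha}v,v_{j,\alpha}\rangle\le C\|v\|\Bigl(\sum_{j,\alpha}\|P_{j,\alpha}v\|^2\Bigr)^{1/2}.\qquad ∎$$

**Lemma 8.** *For all levels and colours, $\|P_{j,\alpha}P_{i,\alpha'}\|\le C\,2^{-|i-j|/2}$.*

*Proof.* By symmetry assume that $i\le j$. Take $v\in V_{j,\alpha}$ and $w\in V_{i,\alpha'}$. By (10), $\|w\|_2\le C2^i\|w\|$.

Along any line in direction $\mu$, the field $v$ is linear between the nodes of $\Gamma_j$. So $\Delta_\mu v$ vanishes unless $x_\mu\in\Gamma_j$. There it is the difference of two slopes, each of which persists for at least $2^j$ links. Hence
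$$\|\Delta_\mu v\|_2^2\le4\cdot2^{-j}\|v\|^2 .$$
Since $\Gamma_j\subset\Gamma_i$, applying (9) along the same lines gives
$$\sum_{x:\,x_\mu\in\Gamma_j}w_x^2\le3\cdot2^{-i}\|w\|_2^2\le C\,2^i\|w\|^2 .$$
It follows that $|(\Delta_\mu v,w)|\le C2^{(i-j)/2}\|v\|\|w\|$. For the mass term,
$$m^2|(v,w)|\le Cm2^i\|v\|\|w\|\le C2^{i-j}\|v\|\|w\| .$$
Adding these estimates bounds $|\langle v,w\rangle|$ as required. ∎

*Proof of Lemma 5.* Number the projections $P^{(1)},\dots,P^{(s)}$ in the order in which they are applied. Put
$$v^{(0)}=v,\qquad y_k=P^{(k)}v^{(k-1)},\qquad v^{(k)}=v^{(k-1)}-y_k .$$
Then
$$\|v\|^2-\|v^{(s)}\|^2=\sum_k\|y_k\|^2,\qquad P^{(k)}v=\sum_{l\le k}P^{(k)}P^{(l)}y_l .$$
By Lemma 8 the symmetric matrix with entries $\|P^{(k)}P^{(l)}\|$ has row sums at most $C$, and hence Euclidean operator norm at most $C$. Together with Lemma 7 this yields
$$\|v\|^2\le C\sum_k\|P^{(k)}v\|^2\le C'\sum_k\|y_k\|^2=C'\bigl(\|v\|^2-\|v^{(s)}\|^2\bigr),$$
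where $C'>1$ depends only on $d$. The lemma holds with $\rho^2=1-1/C'$. ∎
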